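\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Xinv}{\mathcal{X}_\text{inv}}
\newcommand{\umpc}{u_\text{mpc}}
\newcommand{\unn}{u_\text{nn}}
\newcommand{\ind}{\mathbbm{1}}

\title{ReLU Networks for Model Predictive Control: A Short Proof of the Complexity Bounds via Table Lookups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and You recently bounded the width and depth at which a ReLU neural network (NN) can replace a linear model predictive control (MPC) policy while respecting the constraints and converging exponentially to a small set. Their setting has a quadratic cost, polytopic constraints, and an optimal cost that certifies exponential stability on a sublevel set interior to the feasible set. Their proof combines eleven lemmas with an approximation theorem of Shen, Yang and Zhang. In this work, we give a short proof of their bounds under the same assumptions, for both uniform and non-uniform errors, without quoting any result on NN approximation. Each component of the policy is encoded as one bit string, which the network decodes by repeating a two-layer table lookup and then taking a median. Constraint satisfaction follows from a convex combination, convergence from a one-step Lyapunov estimate, and the properties of the state-aware scaling from the concavity of a scalar function. The proof also gives smaller networks: the constant $524$ becomes $20$, and the width factor $3^{n_x+3}$ becomes $27n_x^2$, where $n_x$ is the state dimension.
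\end{abstract}

\section{Introduction}
Model predictive control (MPC) obtains each control action from an optimization problem, which can be too slow for fast or embedded systems. For linear dynamics with a quadratic cost and polytopic constraints, the policy is piecewise affine \cite{bemporad}. A ReLU neural network (NN) can therefore represent it exactly, at a size governed by the number of affine pieces \cite{karg}. Smaller networks that only approximate the policy can be certified after training \cite{fabiani}.

Li and You \cite{liyou} determined in advance a network size that suffices. Their main result \cite[Theorem 1]{liyou} gives a width and a depth for which some network meets a uniform error bound $\delta_1$, respects the constraints, and drives the state to an invariant set of size $\mathcal{O}(\delta_1)$. A second result \cite[Theorem 2]{liyou} meets a state-dependent error bound by scaling the input and the output of the network.

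The length of their proof has two sources. The first is the network itself, which is supplied by a theorem of Shen, Yang and Zhang \cite{shen}. That theorem rests on separate constructions for step functions, point fitting and bit extraction, and on a further theorem of \cite{lu} for the points near grid boundaries. Nagler \cite{nagler} recently simplified these standard components and reached the same rate, with constants polynomial in the dimension. His theorem covers every H\"older smoothness and has bounded weights, and its proof uses accordingly more machinery, including piecewise linear interpolation networks and bridges between the rows of the grid. Its statement leaves the constants unspecified, so it does not directly give the numerical bounds of \cite{liyou}.

We construct the network directly, and three choices keep the construction short. We extend the target by zero away from its domain, so that its grid values form one slowly varying sequence without bridges. We add a linear trend to this sequence, so that its rounded increments are single bits. We then use the same two-layer table lookup to locate the input, to fetch a block of bits, and to decode the block.

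The underlying ideas have a long history. Bit extraction is due to \cite{bmm}, with several bits per layer in \cite{bhlm}. Storing the increments of a Lipschitz function follows \cite{yarotsky,shen}, and the one-bit code is a form of classical delta modulation. Blocks with stored prefix counts are used in Jacobson's rank structure \cite{jacobson}. Reading a matrix entry from row and column indicators in two layers appears, for another activation, in \cite{lsyz}. Median smoothing comes from \cite{lu}; see \cite{siegel,hong} for networks computing medians and \cite{nagler} for the use of a linear number of copies.

The second source of length is the control analysis in \cite{liyou}. It studies projections onto tightened sets, iterates a nonlinear comparison function, and treats the scaling by second-order local estimates on three regions, followed by Kirszbraun's theorem and a chaining limit. We need none of these steps. We do retain from \cite{liyou} the formulation, the constants, the scaling functions, the shrinking of the input toward the origin, and the one-step cost estimates with their segment argument for feasibility. All that we retain is proved again here. Bounds linear in the input error were obtained earlier for suboptimal MPC from the square root of the optimal cost \cite{liao,belgioioso}.

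Under the assumptions of \cite{liyou}, recalled in Section \ref{sec:form}, this paper contributes the following.
\begin{itemize}
\item \textbf{A short and complete proof:} Theorems \ref{thm:1} and \ref{thm:2} imply \cite[Theorems 1 and 2]{liyou}, with the same error range, invariant sets and convergence rates. The only quoted facts are the piecewise affine form of the MPC optimizer and McShane's extension formula.
\item \textbf{An elementary network construction:} One lookup lemma, three loops and a median take the place of the approximation theorem of \cite{shen}.
\item \textbf{Smaller explicit bounds:} The constant $524$ in \cite{liyou} drops to $20$, the width factor $3^{n_x+3}$ to $27n_x^2$, and the depth factor $11$ to $6$.
\end{itemize}

Section \ref{sec:form} fixes the setting. Sections \ref{sec:uniform} and \ref{sec:nonuniform} treat uniform and non-uniform error bounds, and Section \ref{sec:conclusion} concludes. Proofs longer than a few lines are in the Appendix.

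\textbf{Notation}: We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\cB(r)$ for the closed ball of radius $r$ about the origin. A C-set $\mathcal{S}$ is a compact convex neighborhood of the origin. We put $D(\mathcal{S})=\max_{x\in\mathcal{S}}\|x\|$ and $d(\mathcal{S})=\max\{r:\cB(r)\subseteq\mathcal{S}\}$. Further, $\R_+=[0,\infty)$, $\sigma(t)=\max\{t,0\}$, $\mathbf{1}$ is the all-ones vector, and $\ind(\cdot)$ is an indicator. Both $\sigma$ and $\lfloor\cdot\rfloor$ act on vectors entrywise.

\section{Problem Formulation}\label{sec:form}
We recall the setting of \cite{liyou} and the two problems solved there.

\subsection{MPC for constrained linear systems}
Consider $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\R^{n_x}$, $u_t\in\R^{n_u}$ and $B\ne0$. At the state $x$, MPC solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\quad& \hat x_{n_p}^\top P\hat x_{n_p}+\sum_{k=0}^{n_p-1}\big(\hat x_k^\top Q\hat x_k+\hat u_k^\top R\hat u_k\big)\\
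\text{s.t.}\quad& \hat x_0=x,\quad \hat x_{k+1}=A\hat x_k+B\hat u_k,\\
&\hat x_k\in\mathcal{X},\ \hat u_k\in\cU\ \ (0\le k<n_p),\quad \hat x_{n_p}\in\mathcal{X}_f,
\end{aligned}
\end{equation}
where $P,Q\succeq0$, $R\succ0$, and $\mathcal{X},\cU,\mathcal{X}_f$ are polytopic C-sets. Let $\cF$ be the polytope of feasible states, $v(x)$ the optimal cost, $\umpc(x)$ the first optimal input, and $\cV(a)=\{x\in\cF:v(x)\le a\}$.

As in \cite{liyou}, we assume throughout that $\Xinv=\cV(\gamma)$ is a C-set in the interior of $\cF$, and that there are $c_1,c_2,c_3>0$ such that every $x\in\Xinv$ satisfies
\begin{subequations}\label{eq:stab}
\begin{align}
&Ax+B\umpc(x)\in\Xinv,\\
&c_1\|x\|^2\le v(x)\le c_2\|x\|^2,\label{eq:quad}\\
&v(Ax+B\umpc(x))\le v(x)-c_3\|x\|^2.
\end{align}
\end{subequations}
Since $v\ge0$, these conditions force $c_3\le c_2$.

The optimizer of \eqref{eq:mpc} is unique, continuous and piecewise affine on $\cF$, with finitely many pieces \cite{bemporad}. It is therefore Lipschitz, and it vanishes at $x=0$. Let $L_u$ be the Lipschitz constant of $\umpc$ on $\Xinv$. Stacking the weighted optimal states and inputs gives $v=\|\zeta\|^2$ for a map $\zeta$ with $\zeta(0)=0$ and some Lipschitz constant $L_\zeta$. Factoring the difference of squares yields
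\begin{equation}\label{eq:c0}
|v(x)-v(y)|\le c_0\max\{\|x\|,\|y\|\}\|x-y\|,\quad x,y\in\cF,
\end{equation}
with $c_0=2L_\zeta^2$. This is \cite[Lemma 2]{liyou}. In what follows, $c_0>0$ is any constant satisfying \eqref{eq:c0}, such as the one given there.

The other constants of \cite{liyou} are $c_4=c_0(\|A\|+L_u\|B\|)\|B\|$, $c_5=c_0\|B\|^2$, the unique positive solution $c_6$ of
\begin{equation}\label{eq:c6}
\frac{c_4}{\sqrt{c_1c_6}}+\frac{c_5}{c_6}=\frac{c_3}{c_2},
\end{equation}
$c_7=1/\sqrt{c_6}$, and
\begin{equation*}
q=1-\frac{c_3}{2c_2}-\frac{c_5}{2c_6},\qquad
\bar\delta=\min\Big\{\frac{c_7d(\cU)\sqrt\gamma}{2D(\cU)},\,d(\cU)\Big\}.
\end{equation*}
These definitions give $q\in[0,1)$, $c_6\bar\delta^2<\gamma$ and $\bar\delta\le D(\cU)$.

\subsection{ReLU network policies}
A ReLU network of depth $n_d$ is a map $l_{n_d}\circ\sigma\circ\cdots\circ\sigma\circ l_1$ with affine $l_i$ and unrestricted weights. It has $n_d-1$ hidden layers, and its width $n_w$ is the size of the largest one. Adding zero neurons, or an identity layer after a hidden layer, does not change the map. A network of a given size is thus also one of every larger size. A policy $\unn$ defines the closed loop
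\begin{equation}\label{eq:loop}
x_{k+1}=Ax_k+B\unn(x_k),\qquad x_0\in\Xinv.
\end{equation}

\subsection{Objective of this work}
Given an error bound $\delta(\cdot)$, we require, for all $x\in\Xinv$,
\begin{subequations}\label{eq:req}
\begin{align}
&\unn(x)\in\cU,\qquad \|\unn(x)-\umpc(x)\|\le\delta(x),\label{eq:req1}\\
&Ax+B\unn(x)\in\Xinv.\label{eq:req2}
\end{align}
\end{subequations}

\begin{problem}[Uniform error]\label{prob:1}
For $\delta_1\in(0,\bar\delta]$, find a network size at which \eqref{eq:req} can be met with $\delta\equiv\delta_1$ and with \eqref{eq:loop} converging exponentially to an invariant set of size $\mathcal{O}(\delta_1)$.
\end{problem}

\begin{problem}[Non-uniform error]\label{prob:2}
For a C-set $\Xinv'\subseteq\Xinv$, find a function $\delta_2$ and a network size at which a scaled network can meet \eqref{eq:req} with $\delta=\delta_2$ and with \eqref{eq:loop} converging exponentially to $\Xinv'$.
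\end{problem}

Both solutions in \cite{liyou} have width and depth
\begin{equation}\label{eq:old}
\begin{aligned}
n_w&=n_u3^{n_x+3}\max\{n_x\lfloor N^{1/n_x}\rfloor,N+2\},\\
n_d&=11L+19+2n_x.
\end{aligned}
\end{equation}
Here $N,L$ (written $n_w',n_d'$ in \cite{liyou}) are any positive integers for which
\begin{equation*}
M:=N^2L^2\log_3(N+2)
\end{equation*}
satisfies \eqref{eq:cond1} or \eqref{eq:cond2} below, respectively, with $524$ in place of $20$. Our objective is a simpler proof of these two results.

\section{Network Complexity under a Uniform Error Bound}\label{sec:uniform}
We solve Problem \ref{prob:1} in three steps.
\begin{itemize}
\item \textbf{Constraint satisfaction:} An input close to a slightly shrunken MPC input is a convex combination of admissible inputs.
\item \textbf{Closed-loop convergence:} The next cost is at most a weighted average of the current cost and a multiple of the squared input error.
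\item \textbf{Network construction:} Table lookups approximate the shrunken policy to the accuracy needed.
\end{itemize}

\subsection{Constraint satisfaction via a convex combination}
\begin{lemma}\label{lem:convex}
Let $u\in\cU$, $\theta\in(0,1]$ and $\|u'-(1-\theta)u\|\le\theta d(\cU)$. Then $u'\in\cU$ and $\|u'-u\|\le2\theta D(\cU)$.
\end{lemma}
\begin{proof}
We have $u'=(1-\theta)u+\theta y$ with $y\in\cB(d(\cU))\subseteq\cU$. Hence $u'\in\cU$ by convexity, and $u'-u=\theta(y-u)$.
\end{proof}

\subsection{Closed-loop convergence via a weighted average}
\begin{lemma}\label{lem:step}
Let $x\in\Xinv$, $c_6\|e\|^2\le\gamma$ and $x^+=Ax+B(\umpc(x)+e)$. Then $x^+\in\Xinv$ and
\begin{subequations}
\begin{align}
v(x^+)&\le(1-c_3/c_2)v(x)+c_4\|x\|\|e\|+c_5\|e\|^2\label{eq:step1}\\
&\le q\,v(x)+(1-q)\,c_6\|e\|^2.\label{eq:step2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
See Appendix \ref{app:step}.
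\end{proof}

Because \eqref{eq:step2} is linear in $v(x)$, the invariant set and the convergence rate can be read from it directly.

\subsection{Network construction via table lookups}
A continuous map cannot reproduce a jump, so we first keep the inputs away from the jumps. Fix $\eta\in(0,1)$, and call a real number \emph{safe} if its fractional part is at most $1-\eta$. Integers are safe, and subtracting an integer preserves safety. A \emph{$W$-table} is a function
\begin{equation*}
F(s,t)=\sum_{i,j}F_{ij}\,\ind(s\in I_i)\,\ind(t\in J_j),\qquad F_{ij}\in\R_+^3,
\end{equation*}
where each of $(I_i)$ and $(J_j)$ is a list of at most $W$ consecutive intervals $[a,a')$ with integer endpoints. Tables with one argument or fewer than three outputs are special cases.

\begin{lemma}[Lookup]\label{lem:table}
Every $W$-table agrees, for all safe $s$ and $t$, with a ReLU network having two hidden layers of width $4(W+1)$.
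\end{lemma}
\begin{proof}
For a safe $s$ and an integer $a$,
\begin{equation*}
\ind(s\ge a)=\big(\sigma(s-a+\eta)-\sigma(s-a)\big)/\eta.
\end{equation*}
With two neurons per endpoint, all the interval indicators are thus linear functions of the first layer. If $C$ bounds the entries of every $F_{ij}$, then
\begin{equation*}
F(s,t)=\sum_j\sigma\Big(\sum_iF_{ij}\ind(s\in I_i)-C\,\ind(t\notin J_j)\mathbf{1}\Big),
\end{equation*}
which takes at most $3W$ neurons in the second layer.
\end{proof}

This lemma explains the quantity $M$. A sequence of $L$ lookups can select one of $W^2L$ stored integers, and $L$ further lookups can read $L\log_2W$ bits from it. Hence $W^2L^2\log_2W$ bits are accessible, while a Lipschitz function needs only one bit per grid point. Taking $W$ of the order of $N$ leads to the next result.

\begin{lemma}[Approximation]\label{lem:approx}
Let $0\in\cE\subseteq\cB(D_0)\subset\R^n$, and let $f:\cE\to\R$ be $\Lambda$-Lipschitz with $f(0)=0$. For all positive integers $N,L$, some ReLU network $\phi$ of width $27n^2(N+2)$ and depth $6L+7+2n$ satisfies
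\begin{equation*}
|\phi(x)-f(x)|\le10\sqrt n\,\Lambda D_0M^{-1/n},\qquad x\in\cE.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:approx}.
\end{proof}

\subsection{Explicit bounds on width and depth}
\begin{theorem}[Solution of Problem \ref{prob:1}]\label{thm:1}
Under the assumptions of Section \ref{sec:form}, let $\delta_1\in(0,\bar\delta]$, and let the positive integers $N,L$ satisfy
\begin{equation}\label{eq:cond1}
M\ge\left(\frac{20\sqrt{n_xn_u}\,D(\cU)D(\Xinv)L_u}{\delta_1\,d(\cU)}\right)^{n_x}.
\end{equation}
Then some ReLU network $\unn$ with
\begin{equation}\label{eq:size}
n_w=27n_un_x^2(N+2),\qquad n_d=6L+7+2n_x
\end{equation}
satisfies \eqref{eq:req} with $\delta\equiv\delta_1$. The set $\cV(c_6\delta_1^2)\subseteq\Xinv$ is invariant for \eqref{eq:loop}, and every trajectory of \eqref{eq:loop} obeys
\begin{equation*}
v(x_k)\le c_6\delta_1^2+q^k\gamma,\qquad k\ge0.
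\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:thm1}.
\end{proof}

By \eqref{eq:quad}, the invariant set lies in $\cB(\sqrt{c_6/c_1}\,\delta_1)$. Since $n_x^2\le3^{n_x}$, the size \eqref{eq:size} never exceeds \eqref{eq:old}. As also $20<524$, Theorem \ref{thm:1} contains \cite[Theorem 1]{liyou}.

\begin{remark}
For the double integrator with $\delta_1=\bar\delta$ and $L=200$, \cite[Section V]{liyou} reports the requirement $M\ge2.16\times10^{12}$, the width $6.66\times10^5$ and the depth $2223$. The right-hand side of \eqref{eq:cond1} is about $3.15\times10^9$, so $N=133$ suffices, with width $14580$ and depth $1211$. This is still far larger than the network trained there.
\end{remark}

\section{Network Complexity under a Non-Uniform Error Bound}\label{sec:nonuniform}
Problem \ref{prob:2} needs one more fact: the scaling of \cite{liyou} does not increase the Lipschitz constant of the approximation target.

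\subsection{State-aware scaling via a concave radial profile}
Fix a C-set $\Xinv'\subseteq\Xinv$ and $c_8>0$ with $c_4c_8+c_5c_8^2<c_1c_3/c_2$, so that
\begin{equation*}
\lambda:=1-c_3/c_2+(c_4c_8+c_5c_8^2)/c_1\in[0,1).
\end{equation*}
The error bound and the scaling functions of \cite{liyou} are
\begin{align*}
\underline\delta&=\min\{\bar\delta,\sqrt{c_1/c_6}\,d(\Xinv')\},\\
\delta_2(x)&=\min\{\bar\delta,\max\{\underline\delta,c_8\|x\|\}\},\qquad\beta(x)=\delta_2(x)/\bar\delta,\\
T(x)&=x\int_0^1\frac{1+\ind(s\|x\|\le\bar\delta/c_8)}{\beta(sx)}\,\mathrm{d}s.
\end{align*}
The policy is built from a ReLU network $\widetilde u_\text{nn}$ as
\begin{equation}\label{eq:scaled}
\unn(x)=\beta(x)\,\widetilde u_\text{nn}(T(x)).
\end{equation}
We also put $D_2=D(\Xinv)+(\bar\delta/c_8)(1+2\ln(\bar\delta/\underline\delta))$.

The useful observation is that $\|T(x)\|$ is a concave function of $\|x\|$. Its secant slope between two radii then bounds the stretching of $T$ from below in the angular direction as well as in the radial one. Any two points can thus be compared directly.

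\begin{lemma}\label{lem:scale}
The map $T$ is injective, and $T(\Xinv)\subseteq\cB(D_2)$. For $\theta\in[0,1]$, the function defined on $T(\Xinv)$ by
\begin{equation*}
\widetilde u(T(x))=(1/\beta(x)-\theta)\,\umpc(x)
\end{equation*}
is $L_u$-Lipschitz and vanishes at the origin.
\end{lemma}
\begin{proof}
See Appendix \ref{app:scale}.
\end{proof}

\subsection{Explicit bounds for the scaled network}
\begin{theorem}[Solution of Problem \ref{prob:2}]\label{thm:2}
Under the assumptions of Section \ref{sec:form}, and with $\Xinv'$ and $c_8$ as above, let the positive integers $N,L$ satisfy
\begin{equation}\label{eq:cond2}
M\ge\left(\frac{20\sqrt{n_xn_u}\,D(\cU)D_2L_u}{\bar\delta\,d(\cU)}\right)^{n_x}.
\end{equation}
Then, for some ReLU network $\widetilde u_\text{nn}$ of size \eqref{eq:size}, the policy \eqref{eq:scaled} satisfies \eqref{eq:req} with $\delta=\delta_2$. The set $\cV(c_6\underline\delta^2)\subseteq\Xinv'$ is invariant for \eqref{eq:loop}, and every trajectory of \eqref{eq:loop} obeys
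\begin{equation*}
\operatorname{dist}(x_k,\Xinv')\le\max\{q,\lambda\}^{k/2}\sqrt{\gamma/c_1},\qquad k\ge0.
\end{equation*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:thm2}.
\end{proof}

The comparison made after Theorem \ref{thm:1} shows that Theorem \ref{thm:2} contains \cite[Theorem 2]{liyou}.

\begin{remark}
The two simplifications are independent. Lemmas \ref{lem:convex}, \ref{lem:step} and \ref{lem:scale}, with \eqref{eq:c0}, replace Lemmas 1--11 of \cite{liyou}. Lemmas \ref{lem:table} and \ref{lem:approx} replace \cite[Theorem 2.5]{shen}, which \cite{liyou} quotes. That theorem gives Lemma \ref{lem:approx} with $262$ in place of $10$ and with the size \eqref{eq:old} for $n_u=1$, $n_x=n$. A reader willing to quote it may skip our network construction, and the remaining proofs then give exactly the bounds of \cite{liyou}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
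We have proved the complexity bounds of Li and You for linear MPC, under their assumptions and with smaller constants, from a table lookup and three elementary estimates. The result remains an existence statement. The required value of $M$ is still exponential in $n_x$, and, as in \cite{shen}, the weights can be exponentially large in the depth. The construction uses only that the policy is Lipschitz and vanishes at the origin, so further savings may come from the structure of the quadratic program.

\appendix
\subsection{Proofs for Section \ref{sec:uniform}}

\subsubsection{Proof of Lemma \ref{lem:step}}\label{app:step}
Let $z=Ax+B\umpc(x)\in\Xinv$, and suppose first that $x^+\in\cF$. Both $\|z\|$ and $\|x^+\|$ are at most $(\|A\|+L_u\|B\|)\|x\|+\|B\|\|e\|$, and $v(z)\le(1-c_3/c_2)v(x)$ by \eqref{eq:stab}. Applying \eqref{eq:c0} to $z$ and $x^+$ gives \eqref{eq:step1}. By \eqref{eq:quad}, the arithmetic--geometric mean inequality and \eqref{eq:c6},
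\begin{align*}
c_4\|x\|\|e\|&\le\frac{c_4}{\sqrt{c_1c_6}}\sqrt{v(x)\,c_6\|e\|^2}\\
&\le\Big(\frac{c_3}{c_2}-\frac{c_5}{c_6}\Big)\frac{v(x)+c_6\|e\|^2}{2}.
\end{align*}
This gives \eqref{eq:step2}, whose right-hand side is at most $\gamma$. Hence $x^+\in\Xinv$.

It remains to see that $x^+\in\cF$. The above applies to every error $se$ with $s\in[0,1]$. Each feasible point of the segment from $z$ to $x^+$ therefore lies in $\Xinv$, and so in the interior of $\cF$. The segment starts in the closed set $\cF$ and never meets its boundary, so it stays in $\cF$. \qed

\subsubsection{Proof of Lemma \ref{lem:approx}}\label{app:approx}
Since $|f|\le\Lambda D_0$, the zero network suffices if $\Lambda D_0=0$ or $M^{1/n}<10$. Otherwise let $K=\lfloor M^{1/n}\rfloor$, so that $K-1\ge0.8M^{1/n}$.

\textit{Step 1 (encoding $f$ by bits):} Set $f(y)=0$ for $\|y\|\ge2D_0$. The function remains $\Lambda$-Lipschitz, because $|f(x)|\le\Lambda D_0\le\Lambda\|x-y\|$ for $x\in\cE$ and such $y$. McShane's formula $x\mapsto\inf_y\{f(y)+\Lambda\|x-y\|\}$, with $y$ ranging over the domain of $f$, extends it to $\R^n$ with the same constant \cite{mcshane}. Put
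\begin{equation*}
h=\frac{4D_0}{K-1},\qquad g(z)=\frac{f(hz-2D_0\mathbf{1})}{h\Lambda}.
\end{equation*}
Then $g$ is $1$-Lipschitz and vanishes on the boundary of the cube $[0,K-1]^n$, whose image under $z\mapsto hz-2D_0\mathbf{1}$ contains $\cE$.

Number the integer points $z$ of this cube by $m=\sum_{i=1}^nK^{i-1}z_i$. Let $g_m$ be the value of $g$ at point $m$, and let $g_m=0$ for $m\ge K^n$. Consecutive points are either at distance one or both on the boundary, and the first and last points are on the boundary. Hence $g_0=0$ and $|g_{m+1}-g_m|\le1$ for all $m\ge0$. The sequence $(g_m+m)/2$ thus has increments in $[0,1]$, and
\begin{equation*}
S(m):=\lfloor(g_m+m)/2\rfloor
\end{equation*}
has $S(0)=0$ and increments $\xi_m:=S(m+1)-S(m)\in\{0,1\}$. Moreover,
\begin{equation}\label{eq:code}
|2S(m)-m+1-g_m|\le1.
\end{equation}

\textit{Step 2 (decoding by lookups):} Put
\begin{equation*}
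\eta=\frac1{2n+1},\quad b=\lceil\log_2(N+2)\rceil,\quad W=2^b,\quad p=bL.
\end{equation*}
Then $4\le W\le2N+2$. Since $b\le W$ and $L^2\le4^{L-1}$,
\begin{equation}\label{eq:count}
K\le K^n\le M\le W^2Lp\le W^{L+2}.
\end{equation}
Let $z\in[0,K)^n$ have safe coordinates, and let $m$ be the number of the point $\lfloor z\rfloor$. We compute $m$ and $S(m)$ in rounds. A round evaluates at most $n$ $W$-tables and then updates a list of stored numbers by an affine map.

\emph{Locate ($L+2$ rounds).} For $\ell=L+1,\dots,0$, and for all $i$ in parallel, look up $a_i=W^\ell\lfloor z_i/W^\ell\rfloor$, subtract it from $z_i$, and add $K^{i-1}a_i$ to a running total. Before each round $z_i\in[0,W^{\ell+1})$, initially by \eqref{eq:count}, so $a_i$ is given by a $W$-table. The final total is $m$.

\emph{Fetch ($L+1$ rounds).} Let $m_0=p\lfloor m/p\rfloor$, and pack the $p$ bits starting at $m_0$ into the integer
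\begin{equation*}
w=\sum_{t=0}^{p-1}\xi_{m_0+t}\,2^{p-1-t}<W^L.
\end{equation*}
By \eqref{eq:count}, $i=\lfloor m/(WLp)\rfloor$ is less than $W$, so one round gives $r=m-iWLp$. With $j=\lfloor r/p\rfloor<WL$, we have $m_0=iWLp+jp$. The triple $(m_0,S(m_0),w)$ is therefore a function of $(m,r)$ that is constant on the cells of a $W\times WL$ grid. It is a sum of $L$ $W$-tables, each covering $W$ consecutive values of $j$. We add up these tables, one per round, and set $k=m-m_0\in[0,p)$.

\emph{Count ($L$ rounds).} For $\ell=0,\dots,L-1$, the current leading digit $a=\lfloor w/W^{L-1-\ell}\rfloor<W$ consists of the bits $\xi_{m_0+t}$ with $\ell b\le t<(\ell+1)b$. The sum of those with $t<k$ depends only on $a$ and on $\min\{b,\sigma(k-\ell b)\}$. The latter divides the values of $k$ into at most $b+1\le W$ intervals. One lookup at $(w,k)$ thus returns both this sum and $aW^{L-1-\ell}$. We add the first to a counter that starts at $S(m_0)$, and subtract the second from $w$. The counter ends at $S(m_0)+\sum_{t<k}\xi_{m_0+t}=S(m)$.

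At most $\max\{n+1,5\}\le5n$ numbers are stored at any time. They are safe, so Lemma \ref{lem:table} applies to every lookup. They are also non-negative, so each passes through a hidden layer on one neuron. A round therefore takes two hidden layers of width
\begin{equation*}
4n(W+1)+5n\le n(8N+17)\le9n(N+2).
\end{equation*}
The $3L+3$ rounds, followed by the output $2S(m)-m+1$, form a network $\psi$ of this width with $6L+6$ hidden layers. By \eqref{eq:code}, $|\psi(z)-g(\lfloor z\rfloor)|\le1$ for every $z\in[0,K)^n$ with safe coordinates.

\textit{Step 3 (arbitrary inputs):} For $z\in[0,K-1]^n$, consider the $2n+1$ points $z+j\eta\mathbf{1}\in[0,K)^n$, $j=0,\dots,2n$. Modulo one, the unsafe numbers form an open interval of length $\eta$, so each coordinate is unsafe for at most one $j$. At least $n+1$ of the points thus have only safe coordinates. For each of them, $\lfloor z+j\eta\mathbf{1}\rfloor$ differs from $z$ by less than one in every coordinate, so
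\begin{equation*}
|\psi(z+j\eta\mathbf{1})-g(z)|\le1+\sqrt n\le2\sqrt n.
\end{equation*}
As these points are a majority, the median of the $2n+1$ values of $\psi$ is also within $2\sqrt n$ of $g(z)$.

We find the median by insertion sort. When $a$ is inserted into $y_1\le\dots\le y_j$, entry $i$ of the new list is
\begin{equation*}
a+\sigma(y_{i-1}-a)-\sigma(a-y_i),
\end{equation*}
with the terms in $y_0$ and $y_{j+1}$ omitted. We carry $a$ and each waiting value $t$ by the identity $t=\sigma(t)-\sigma(-t)$. Each of the $2n$ insertions then takes one hidden layer of width $2(2n+1)$.

Run the $2n+1$ copies of $\psi$ in parallel at $z=(x+2D_0\mathbf{1})/h$, take the median, and multiply it by $h\Lambda$. The resulting network $\phi$ has $6L+6+2n$ hidden layers of width at most $9n(2n+1)(N+2)\le27n^2(N+2)$. Its error on $\cE$ is at most
\begin{equation*}
2\sqrt n\,h\Lambda=\frac{8\sqrt n\,\Lambda D_0}{K-1}\le10\sqrt n\,\Lambda D_0M^{-1/n},
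\end{equation*}
as claimed. \qed

\subsubsection{Proof of Theorem \ref{thm:1}}\label{app:thm1}
Let $\theta=\delta_1/(2D(\cU))\le1/2$. Apply Lemma \ref{lem:approx} on $\Xinv$, with $\Lambda=L_u$, to each component of $(1-\theta)\umpc$, and place the $n_u$ networks side by side. This gives a network $\unn$ of size \eqref{eq:size}. By \eqref{eq:cond1}, its distance from $(1-\theta)\umpc$ on $\Xinv$ is at most
\begin{equation*}
10\sqrt{n_xn_u}\,L_uD(\Xinv)M^{-1/n_x}\le\theta d(\cU).
\end{equation*}
Lemma \ref{lem:convex} gives \eqref{eq:req1}. Since $c_6\delta_1^2<\gamma$, Lemma \ref{lem:step} gives \eqref{eq:req2} and
\begin{equation*}
v(x_{k+1})-c_6\delta_1^2\le q\,\big(v(x_k)-c_6\delta_1^2\big).
\end{equation*}
Thus $\cV(c_6\delta_1^2)$ is invariant, and iterating from $v(x_0)\le\gamma$ gives the stated bound. \qed

\subsection{Proofs for Section \ref{sec:nonuniform}}

\subsubsection{Proof of Lemma \ref{lem:scale}}\label{app:scale}
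Write $1/\beta(x)=\alpha(\|x\|)$. The function $\alpha\ge1$ is continuous and non-increasing. It equals $\bar\delta/(c_8s)$ for $s\in[\underline\delta/c_8,\bar\delta/c_8]$ and is constant on each side of that interval. For a unit vector $\nu$ and $r\ge0$, we have $T(r\nu)=\rho(r)\nu$, where
\begin{equation*}
\rho(r)=\int_0^r\big(1+\ind(s\le\bar\delta/c_8)\big)\alpha(s)\,\mathrm{d}s.
\end{equation*}
The integrand is non-increasing and at least one. Hence $\rho$ is concave, $T$ is injective, and $\rho(r)-r$ is non-decreasing. For $r\ge\bar\delta/c_8$, integration gives $\rho(r)-r=(\bar\delta/c_8)(1+2\ln(\bar\delta/\underline\delta))$, so $T(\Xinv)\subseteq\cB(D_2)$. Also, $\widetilde u(0)=0$ because $\umpc(0)=0$.

Take $x_i=r_i\nu_i\in\Xinv$, $i=1,2$, with $\|\nu_i\|=1$ and $0\le r_1<r_2$. Let $\kappa=(\rho(r_2)-\rho(r_1))/(r_2-r_1)$. Concavity and $\rho(0)=0$ give $\rho(r_i)\ge\kappa r_i$, so
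\begin{equation}\label{eq:stretch}
\begin{aligned}
&\|T(x_1)-T(x_2)\|^2\\
&\quad=(\rho(r_2)-\rho(r_1))^2+\rho(r_1)\rho(r_2)\|\nu_1-\nu_2\|^2\\
&\quad\ge\kappa^2\big((r_2-r_1)^2+r_1r_2\|\nu_1-\nu_2\|^2\big)\\
&\quad=\kappa^2\|x_1-x_2\|^2.
\end{aligned}
\end{equation}
Next, $-s\alpha'(s)$ equals $\alpha(s)$ between the two breakpoints of $\alpha$ and zero outside them. For almost every $s\in[r_1,r_2]$, therefore,
\begin{equation*}
\rho'(s)\ge\alpha(s)-s\alpha'(s)\ge\alpha(r_2)-r_1\alpha'(s).
\end{equation*}
Averaging over $[r_1,r_2]$ and using $r_2-r_1\le\|x_1-x_2\|$, we get
\begin{equation}\label{eq:slope}
\kappa\ge\alpha(r_2)+\frac{r_1(\alpha(r_1)-\alpha(r_2))}{\|x_1-x_2\|}.
\end{equation}
With $u_i=\umpc(x_i)$, and since $\|u_1\|\le L_ur_1$, \eqref{eq:slope} and \eqref{eq:stretch} give
\begin{align*}
&\|\widetilde u(T(x_1))-\widetilde u(T(x_2))\|\\
&\quad=\|(\alpha(r_2)-\theta)(u_1-u_2)+(\alpha(r_1)-\alpha(r_2))u_1\|\\
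&\quad\le L_u\kappa\|x_1-x_2\|\le L_u\|T(x_1)-T(x_2)\|.
\end{align*}
The case $r_1=r_2>0$ follows by continuity, on replacing $x_1$ by $tx_1\in\Xinv$ and letting $t\uparrow1$. \qed

\subsubsection{Proof of Theorem \ref{thm:2}}\label{app:thm2}
Let $\theta=\bar\delta/(2D(\cU))$. By Lemma \ref{lem:scale}, we may apply Lemma \ref{lem:approx} to each component of $\widetilde u$ with $\cE=T(\Xinv)$, $D_0=D_2$ and $\Lambda=L_u$. Under \eqref{eq:cond2}, this gives a network of size \eqref{eq:size} with $\|\widetilde u_\text{nn}-\widetilde u\|\le\theta d(\cU)$ on $T(\Xinv)$. Multiplying by $\beta(x)$, we obtain
\begin{equation*}
\|\unn(x)-(1-\theta\beta(x))\umpc(x)\|\le\theta\beta(x)d(\cU).
\end{equation*}
Lemma \ref{lem:convex}, with $\theta\beta(x)$ in place of $\theta$, gives \eqref{eq:req1} with $\delta=\bar\delta\beta=\delta_2$. Since $\delta_2\le\bar\delta$, Lemma \ref{lem:step} gives \eqref{eq:req2}.

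Put $a=c_6\underline\delta^2$. At each state, the input error is at most $\underline\delta$ or at most $c_8\|x\|$. In the first case, \eqref{eq:step2} gives $v(x^+)-a\le q(v(x)-a)$. In the second, \eqref{eq:step1} and \eqref{eq:quad} give $v(x^+)\le\lambda v(x)$, so $v(x^+)-a\le\lambda(v(x)-a)$. Hence $\cV(a)$ is invariant, and by induction
\begin{equation*}
c_1\|x_k\|^2\le v(x_k)\le a+\max\{q,\lambda\}^k\gamma.
\end{equation*}
Finally, $\cV(a)\subseteq\cB(\sqrt{a/c_1})\subseteq\Xinv'$ by the choice of $\underline\delta$. Taking square roots above gives the bound on the distance. \qed

\end{document}
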